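\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\lK}{\mathbf{K}}
\newcommand{\lT}{\mathbf{T}}
\newcommand{\lS}{\mathbf{S4}}
\newcommand{\KB}{\mathbf{KB}}
\newcommand{\KTB}{\mathbf{KTB}}
\newcommand{\CC}{\mathit{CC}}
\newcommand{\Clique}{\mathit{Clique}}
\newcommand{\Col}{\mathit{Color}}
\newcommand{\sel}{\mathit{sel}}

\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}

\title{Depth-bounded Epistemic Proofs,\\ and a Modal Separation of Frege from Extended Frege}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth-bounded epistemic logic limits the modal depth of the formulas an agent can entertain, yet grants it every theorem within that limit. We ask what such a limit costs when theorems have to be derived. For clique--coloring formulas of modal depth one and length polynomial in $k$, we show that the smallest proofs of modal depth at most $D$ have $k^{\Theta(1+k/D)}$ distinct subformulas, for every $D\ge1$. This holds in the symmetric logics $\KB$ and $\KTB$, and in $\lK$, $\lT$ and $\lS$ with the universal modality.

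We also show that the universal modality can be removed from a Frege proof, leaving a proof with polynomially many lines, whenever it does not occur in the conclusion. It follows that extended Frege is exponentially stronger than Frege in $\lK$, $\lT$ and $\lS$ with the universal modality, and in the unimodal logic axiomatized by $p\to\Box\Diamond\Diamond p$.

None of these bounds relies on a complexity-theoretic assumption. They do not cover $\mathbf{S5}$ or classical logic.
\end{abstract}

\section{Introduction}
Agents with limited reasoning power are often modeled by limiting how deeply they can nest knowledge operators. In the depth-bounded epistemic logic of Arthaud and Rinard~\cite{AR}, an agent of depth $D$ knows no formula of modal depth above $D$, and knows every theorem of modal depth up to $D$. The limit is meant to curb logical omniscience. On shallow theorems, however, the semantics makes no difference between a shallow agent and a deep one.

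A difference appears once the agent must derive what it knows. Every step of its derivation has to be a formula it can entertain, so we study proofs in which all lines have modal depth at most $D$ (Section~\ref{sec:proofs}). Our test formulas are variants of those of Hrube\v{s}~\cite{H07},
\begin{equation}\label{eq:cc}
\Clique(Kp,r)\to K\neg\Col(p,s).\tag{$\CC_k$}
\end{equation}
They say that if the edges an agent knows to be present contain a $k$-clique, then the agent knows that $s$ is not a proper $(k-1)$-coloring. They have modal depth one and length $O(k^9)$.

Arthaud and Rinard work over $\mathbf{S5}$ and note that weaker bases are possible. Our results concern agents without negative introspection, in two settings. In the first, indistinguishability is symmetric but need not be transitive. This gives $\KB$ and $\KTB$, the latter being a standard logic of inexact knowledge~\cite{W}. In the second, the agent obeys $\lK$, $\lT$ or $\lS$, and the language also has the universal modality $U$~\cite{GP}. One can read $U$ as the knowledge of a fully introspective observer who knows the model and nothing else.

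We first construct proofs of $\CC_k$ that shrink as their modal depth grows (Section~\ref{sec:upper}). We then prove matching lower bounds, by eliminating the universal modality in one setting (Section~\ref{sec:elim}) and by a monotone interpolation argument for the symmetry axiom in the other (Section~\ref{sec:sym}). Together these give a \textbf{trade-off} (Theorem~\ref{thm:trade}): in all five logics, the smallest proof of $\CC_k$ of depth at most $D$ has $k^{\Theta(1+k/D)}$ distinct subformulas. So these theorems of depth one have proofs of polynomial size exactly when depth $\Omega(k)$ is available.

The small proofs use each deep subformula many times, and can be written down only with abbreviations. Systems that allow abbreviations are called extended Frege, and those that do not are called Frege. We show that in a Frege proof, no amount of nesting makes the universal modality hard to eliminate. This gives a \textbf{separation} (Theorem~\ref{thm:sep}): in $\lK$, $\lT$ and $\lS$ with the universal modality, and in one unimodal logic, there are theorems of length $n$ that have extended Frege proofs of polynomial length and require Frege proofs of length $2^{\Omega(n^{1/9})}$.

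\paragraph{Related work}
The comparison of Frege with extended Frege goes back to Cook and Reckhow~\cite{CR}, for classical logic. We are not aware of an earlier unconditional superpolynomial separation of the two in any normal modal logic.

Hrube\v{s}~\cite{H07,H09} proved exponential lower bounds for $\lK$, $\lS$ and related logics by extracting monotone circuits from proofs. His bounds count lines, so they apply to Frege and extended Frege alike. Lemma~\ref{lmm:hrubes} is his. Je\v{r}\'abek~\cite{J09} separated extended Frege from the stronger substitution Frege system in transitive logics of infinite branching, and later obtained conditional separations for bounded branching~\cite{J20}. In~\cite{J09} he also showed that these two systems are equivalent over extensions of $\KB$, and related substitution Frege to extended Frege in bimodal expansions. The existence of small proofs at unrestricted depth is therefore essentially his. Our contribution is to determine the depth that such proofs need, and to show that with the universal modality they cannot do without abbreviations.

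Kaneko and Suzuki~\cite{KS} restrict the nestings of belief operators in proofs and study what remains provable. Artemov and Kuznets~\cite{AK} treat logical omniscience as a question about the complexity of proofs. Theorem~\ref{thm:trade} gives an exchange rate between these two ways of limiting an agent.

Our elimination procedure assigns default values and corrects them when a line fails, as in Hilbert's $\varepsilon$-substitution method~\cite{Ack}. Its analysis for Frege proofs is related in spirit to the balancing of $\mathbf{S5}$ formulas by Berkholz, Kuske and Schwarz~\cite{BKS}. The monotone circuit bound we need comes from the approximation method~\cite{Raz,AB}. Bounds of the same strength for cliques appear in~\cite{CKR,dRV}, and we claim no novelty for it.

\section{Depth-bounded proofs}\label{sec:proofs}
One agent is enough for our results. If several agents obey the same axioms, renaming all their operators to $K$ turns a proof into a one-agent proof that is no larger and no deeper.

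\begin{defi}
Formulas are given by
\[
\varphi ::= p\mid\top\mid\bot\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid K\varphi\mid U\varphi .
\]
The \textbf{modal depth} of a formula is the greatest number of nested operators $K$ and $U$ in it. Its \textbf{$U$-depth} counts only $U$. A formula $K\psi$ or $U\psi$ is a \textbf{box}, with \textbf{body} $\psi$.
\end{defi}

\begin{table}[h]
\centering
\begin{tabular}{|| r | l ||}
\hline
Propositional axioms & a fixed finite complete set of schemes\\
Deduction & $(\Box\varphi\wedge\Box(\varphi\to\psi))\to\Box\psi$\\
\hline
Truth & $\Box\varphi\to\varphi$\\
Positive introspection & $\Box\varphi\to\Box\Box\varphi$\\
Negative introspection & $\neg\Box\varphi\to\Box\neg\Box\varphi$\\
\hline
Symmetry & $\varphi\to K\neg K\neg\varphi$\\
Cyclicity & $\varphi\to K\neg KK\neg\varphi$\\
Inclusion & $U\varphi\to K\varphi$\\
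\hline\hline
\textit{Modus ponens} & $\varphi,\ \varphi\to\psi\ /\ \psi$\\
Necessitation & $\varphi\ /\ \Box\varphi$\\
\hline
\end{tabular}
\caption{Axioms and rules. Here $\Box$ stands for $K$ or $U$.}\label{tab:ax}
\end{table}

The system $\lK$ uses $U$-free formulas. It consists of the propositional axioms, deduction and the two rules of Table~\ref{tab:ax}, with $\Box=K$. Adding truth gives $\lT$, and further adding positive introspection gives $\lS$. Adding symmetry to $\lK$ and $\lT$ gives $\KB$ and $\KTB$. Adding cyclicity to $\lK$ gives a system we call $\KB_2$.

Let $L$ extend $\lK$ by finitely many $U$-free schemes. The system $L^u$ allows $U$ in the instances of these schemes. It adds inclusion, as well as deduction, truth, both introspection axioms and necessitation for $\Box=U$.

\begin{defi}
The \textbf{length} of a proof is its total number of symbols. Its \textbf{size} is the number of distinct subformulas of its lines. Its \textbf{depth} and \textbf{$U$-depth} are the largest modal depth and $U$-depth of a line.
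\end{defi}

Length is the cost of a Frege proof. An extended Frege proof may also introduce fresh atoms as abbreviations. By naming every subformula, a proof of $\varphi$ of size $m$ becomes an extended Frege proof of length polynomial in $m$ and the length of $\varphi$~\cite{J09,J20}.

We assume that the lines of a proof are distinct and that each has a fixed justification. A proof of size $m$ then has at most $m$ lines and fewer than $m$ boxes. The \textbf{head} of a deduction, introspection or symmetry axiom is the box to the right of its main implication. A line obtained by necessitation is its own head.

\begin{defi}
Let $k\ge5$ and let $q$ be the least power of two with $q\ge k^3$. Take $k$ parts of $q$ vertices each, and call a pair of vertices in different parts an edge. There is an atom $p_e$ for each edge $e$, and an atom $s_{v,c}$ for each vertex $v$ and color $c\in\{1,\dots,k-1\}$. A tuple $r$ of $N=k\log_2q$ atoms names one vertex of each part in binary. Let $\sel_e(r)$ be the conjunction of literals saying that $r$ names both ends of $e$, and put
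\begin{align*}
\Clique(p,r)&=\bigwedge_e\big(\sel_e(r)\to p_e\big),\\
\Col(p,s)&=\bigwedge_v\bigvee_c s_{v,c}\ \wedge\bigwedge_{e=\{v,w\}}\bigwedge_c\big(p_e\to\neg(s_{v,c}\wedge s_{w,c})\big).
\end{align*}
The formula $\CC_k$ is $\Clique(Kp,r)\to K\neg\Col(p,s)$, where $Kp$ means that each $p_e$ is replaced by $Kp_e$.
\end{defi}

A \textbf{transversal} chooses one vertex in each part, and its graph consists of the edges between the chosen vertices. A \textbf{coloring} gives every vertex one of the $k-1$ colors, and its graph consists of all edges whose ends have different colors. Monotone circuits have inputs $p_e$, constants, and binary $\wedge$ and $\vee$ gates. A \textbf{separator} is a monotone circuit that accepts the graph of every transversal and rejects the graph of every coloring. The following bound is proven in Appendix~\ref{app:mono}.

\begin{prop}\label{prop:mono}
For large $k$, every separator has $k^{\Omega(k)}$ gates.
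\end{prop}

\section{Small proofs from deep formulas}\label{sec:upper}
The difficulty in proving $\CC_k$ is that the agent need not know the value of $r$. We use modal depth to construct, block by block, formulas whose values the agent does know and which agree with $r$ in some counterexample.

\begin{thm}[Upper bound]\label{thm:upper}
In each of $\KB$, $\KTB$, $\KB_2$, $\lK^u$, $\lT^u$ and $\lS^u$, the formula $\CC_k$ has a proof of depth one and length $k^{O(k)}$. For every $D\ge1$, it has a proof of depth at most $D$ and size $k^{O(1+k/D)}$.
\end{thm}
\begin{proof}
The propositional formula
\begin{equation}\label{eq:prop}
\Clique(p,r)\to\neg\Col(p,s)
\end{equation}
has a proof of length $k^{O(1)}$. Indeed, put pigeon $i$ in hole $c$ when $s_{v,c}$ holds for the vertex $v$ that $r$ names in part $i$, and apply Buss's polynomial-length Frege proof of the pigeonhole principle~\cite{Buss}.

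We will freely pass from $\bigwedge_i\alpha_i\to\beta$ to $\bigwedge_iK\alpha_i\to K\beta$. By necessitation and deduction, this has polynomial cost and uses no line deeper than its conclusion.

For each of the $2^N=k^{O(k)}$ values $c$ of $r$, the formulas $r=c$ and $\Clique(Kp,r)$ yield $K\Clique(p,c)$, and so $K\neg\Col(p,s)$ by~\eqref{eq:prop}. A case distinction over $c$ gives the first claim, and the second for $D\le3$.

Now let $D\ge4$. Write $\blacksquare$ for $K$ in $\KB$ and $\KTB$, for $KK$ in $\KB_2$, and for $U$ in the other systems. In each case $\blacksquare$ obeys necessitation, and we have
\begin{equation}\label{eq:return}
\varphi\to K\neg\blacksquare\neg\varphi .
\end{equation}
For $\blacksquare=U$, this follows from truth, negative introspection and inclusion, with no deeper lines.

Split $r$ into $t=\min(N,\lfloor(D-1)/3\rfloor)$ blocks $r^1,\dots,r^t$ of at most $w=\lceil N/t\rceil$ atoms. Order the values of each block lexicographically. Let $A_0=\neg\CC_k$. For $j=1,\dots,t$ and each value $c$ of $r^j$, let
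\begin{gather*}
Q_{j,c}=\neg\blacksquare\neg(A_{j-1}\wedge r^j=c),\qquad
M_{j,c}=Q_{j,c}\wedge\bigwedge_{c'>c}\neg Q_{j,c'},\\
A_j=A_{j-1}\wedge\bigvee_c\big(r^j=c\wedge KM_{j,c}\big).
\end{gather*}

We first prove $\neg A_t$. For an atom $r_i$ of block $j$, let $z_i$ be the disjunction of the $M_{j,c}$ such that $c$ makes $r_i$ true. For fixed $j$ the $M_{j,c}$ exclude one another, so $M_{j,c}$ implies $z_i$ or $\neg z_i$ according to the value of $r_i$ in $c$. Hence $A_t$ implies
\[
(r_i\to Kz_i)\wedge(\neg r_i\to K\neg z_i)\qquad\text{for all }i.
\]
Assume $A_t$ and consider an edge $e$. If $\sel_e(r)$ holds, then $A_0$ gives $Kp_e$. Otherwise one literal of $\sel_e(r)$ fails, which gives $K\neg\sel_e(z)$. In both cases we get $K(\sel_e(z)\to p_e)$. Thus $A_t$ implies $K\Clique(p,z)$. Substituting $z$ for $r$ in the proof of~\eqref{eq:prop}, we obtain $K\neg\Col(p,s)$, which contradicts $A_0$.

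Next we derive $\neg A_{j-1}$ from $\neg A_j$. It suffices to prove $\neg(A_{j-1}\wedge r^j=c)$ for all $c$, which we do in decreasing order of $c$. Once this is done for all $c'>c$, necessitation for $\blacksquare$ gives $\neg Q_{j,c'}$ for these $c'$. We obtain $Q_{j,c}\to M_{j,c}$, and so $KQ_{j,c}\to KM_{j,c}$. By~\eqref{eq:return}, $A_{j-1}\wedge r^j=c$ implies $KQ_{j,c}$. It therefore implies $A_j$, which has been refuted.

After $t$ such stages we reach $\neg A_0$, and so $\CC_k$. No line is deeper than $A_t$, whose depth is at most $1+3t\le D$. Each step adds a number of subformulas polynomial in $k$ and $2^w$, and the number of steps is bounded in the same way. Finally, $w\le1+6N/D$ and $N=O(k\log k)$.
\end{proof}

\section{Eliminating the universal modality}\label{sec:elim}
We now turn a proof in $L^u$ into a proof in $L$, by reading $U\psi$ as ``$\psi$ has already been proven''. The second bound below does not depend on depth. This is what distinguishes length from size.

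\begin{thm}[Elimination]\label{thm:elim}
Let $L$ extend $\lK$ by finitely many $U$-free schemes, and let $\Pi$ be an $L^u$-proof of a $U$-free formula $\varphi$.
\begin{enumerate}
\item[(i)] If $\Pi$ has size $m$ and $U$-depth at most $D$, then $\varphi$ has an $L$-proof of size $O(m^{D+1})$.
\item[(ii)] If $\Pi$ has length $m$, then $\varphi$ has an $L$-proof of size $O(m^3)$.
\end{enumerate}
\end{thm}
\begin{proof}
We build an $L$-proof $\Pi'$. For each $U$-box $B$ of $\Pi$ we keep a table $\Gamma_B$, initially empty, of formulas already proven in $\Pi'$. The current tables determine a $U$-free translation $\chi^*$ of each subformula $\chi$ of $\Pi$. It fixes atoms, commutes with the Boolean connectives and with $K$, and satisfies
\[
(U\psi)^*=\begin{cases}\top&\text{if }\psi^*\in\Gamma_{U\psi},\\ \bot&\text{otherwise.}\end{cases}
\]
A \emph{round} goes through the lines $\chi$ of $\Pi$ in order, and tries to append a derivation of $\chi^*$ to $\Pi'$.
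\begin{itemize}
\item If $\chi$ is justified by a scheme or rule of $L$, then so is $\chi^*$.
\item Let $\chi$ be $U\psi\to\psi$ or $U\psi\to K\psi$. Either $(U\psi)^*=\bot$, or $\psi^*$ is already proven. In both cases $\chi^*$ follows in a constant number of steps.
\item Otherwise $\chi$ is a deduction, introspection or necessitation line for $U$, with some head $U\psi$. Then $\chi^*$ is a Boolean combination of constants, of bounded length. If it is true, we prove it in a constant number of steps.
\end{itemize}
Suppose that $\chi^*$ is false in the last case. Then $\psi^*\notin\Gamma_{U\psi}$, and yet $\psi^*$ can be proven in a constant number of steps. For a deduction axiom with premises $U\eta$ and $U(\eta\to\psi)$, both $\eta^*$ and $\eta^*\to\psi^*$ are in tables. For an introspection axiom, $\psi^*$ is $\top$ or $\neg\bot$. For necessitation, $\psi$ is an earlier line, so $\psi^*$ was proven in this round. We prove $\psi^*$, \emph{insert} it into $\Gamma_{U\psi}$, and start a new round.

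A round that reaches the end of $\Pi$ proves $\varphi^*=\varphi$. Each round adds $O(m)$ subformulas to $\Pi'$, so it remains to bound the number of insertions.

For (i), let $n_\ell$ be the number of $U$-boxes of $U$-depth $\ell$ that translate to $\top$. An insertion for a box of $U$-depth $\ell$ changes its translation from $\bot$ to $\top$. It affects no other $U$-box of $U$-depth at most $\ell$. So $(n_1,\dots,n_D)$ increases lexicographically, and there are fewer than $m^D$ insertions.

For (ii), fix any finite initial part of the process. For a $U$-box $B$, let $u(B)$ be the number of occurrences of $U$ in $B$. Let $I(B)$ be the number of insertions into the tables of $B$ and of the $U$-boxes inside $B$. Only these insertions can change $B^*$. We show by induction that
\begin{equation}\label{eq:quad}
I(B)\le2u(B)^2 .
\end{equation}
Let $B=U\psi$. If $\psi$ is $U$-free, then $I(B)\le1$. Otherwise let $B_0,\dots,B_n$ be the $U$-boxes that have an occurrence in $\psi$ outside the scope of every other $U$ of $\psi$. Write $u_i=u(B_i)$, and number the boxes so that $u_0$ is largest.

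The formula $\psi^*$ is determined by $B_0^*,\dots,B_n^*$. Over time, the tuple $(B_1^*,\dots,B_n^*)$ takes at most $1+\sum_{i\ge1}I(B_i)$ values. The constant $B_0^*$ takes at most two values, however often it changes. Each value of $\psi^*$ is inserted into $\Gamma_B$ at most once. Therefore
\begin{align*}
I(B)&\le2\Big(1+\sum_{i\ge1}I(B_i)\Big)+\sum_{i\ge0}I(B_i)
\le2+2\Big(u_0^2+3\sum_{i\ge1}u_i^2\Big)\\
&\le2+2\Big(\sum_{i\ge0}u_i\Big)^2\le2+2(u(B)-1)^2\le2u(B)^2,
\end{align*}
where the third inequality uses $u_i^2\le u_0u_i$. This proves~\eqref{eq:quad}. Summing it over the outermost occurrences of $U$-boxes in $\Pi$ shows that there are at most $2m^2$ insertions.
\end{proof}

Once $U$ is gone, Hrube\v{s}'s argument applies. We recall it in the form we need.

\begin{lmm}[\cite{H07,H09}]\label{lmm:hrubes}
An $\lS$-proof of $\CC_k$ of size $m$ yields a separator with $O(m^2)$ gates.
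\end{lmm}
\begin{proof}
For a graph $G$, let $\Lambda_G$ be the least set of boxes with the following properties. It contains $Kp_e$ for $e\in G$ and all necessitation lines. It contains the head of a deduction or positive introspection axiom of the proof whenever it contains the premises. Membership in $\Lambda_G$ is computed by $m$ rounds of forward chaining, and so by a monotone circuit with $O(m^2)$ gates. We take membership of $K\neg\Col(p,s)$ as the output.

Let $G$ be the graph of a coloring. Take one reflexive state in which $p$ describes $G$ and $s$ describes the coloring. All of $\Lambda_G$ holds there and $K\neg\Col(p,s)$ fails, so $G$ is rejected.

Let $G$ be the graph of a transversal. Make every $p_e$ true, let $r$ name the transversal, and choose $s$ arbitrarily. Recursively declare $K\psi$ true when $K\psi\in\Lambda_G$ and $\psi$ is true. By induction along the proof, every line is true. Since $\Clique(Kp,r)$ is true, so is $K\neg\Col(p,s)$, and $G$ is accepted.
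\end{proof}

The unimodal logic $\KB_2$ reduces to $\lT^u$.

\begin{prop}\label{prop:uni}
A $\KB_2$-proof of $\CC_k$ of size $m$, length $n$ and depth $D$ yields a $\lT^u$-proof of $\CC_k$ of size $O(m)$, length $O(n^2)$ and $U$-depth $O(D)$.
\end{prop}
\begin{proof}
Define three translations, commuting with the Boolean connectives, by
\[
p^0=p^1=p,\quad p^2=\bot,\qquad
(K\varphi)^0=K\varphi^1,\quad(K\varphi)^1=\varphi^2,\quad(K\varphi)^2=U\varphi^0 .
\]
They do not increase length or depth, and $(\CC_k)^0=\CC_k$. We prove all three translations of each line in turn.

Propositional axioms and \textit{modus ponens} are preserved. The translations of a necessitation line follow from those of its premise. A deduction axiom becomes a deduction axiom for $K$, an instance of a fixed tautology, and a deduction axiom for $U$. Cyclicity becomes
\[
\varphi^0\to K\neg U\neg\varphi^0,\qquad
\varphi^1\to\neg UK\neg\varphi^1,\qquad
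\varphi^2\to U\neg K\neg\varphi^2 .
\]
The first formula is~\eqref{eq:return}. The second follows from truth for $U$ and $K$. The third follows from $\varphi^2\to U\varphi^2$ and truth for $K$.

It remains to prove $\varphi^2\to U\varphi^2$. The formula $\varphi^2$ is a Boolean combination of constants and $U$-boxes. For such formulas $\theta$, one proves $\theta\to U\theta$ and $\neg\theta\to U\neg\theta$ together by induction, starting from the introspection axioms. This takes a constant number of lines per subformula $\theta$, each of length linear in that of $\theta$, and raises $U$-depth by one.
\end{proof}

\section{Symmetric knowledge}\label{sec:sym}
In $\KTB$, a formula can pass back and forth between a state and its neighbors. Its boxes are not constant across the model, so they cannot be replaced by truth values as above. We instead let each transversal and each coloring correct its own truth assignment, and schedule the corrections so that a monotone circuit can follow them.

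\begin{thm}[Interpolation]\label{thm:sym}
A $\KTB$-proof of $\CC_k$ of size $m$ and depth at most $D$ yields a separator with at most $(4m^4)^D$ gates.
\end{thm}

Fix such a proof. In this section, boxes are those of the proof, and the \textbf{level} of a box is its modal depth.

\subsection{Ranks and requests}
An \textbf{$\ell$-assignment} gives truth values to the atoms and to the boxes of level at most $\ell$, in such a way that every true box has a true body. We define the \textbf{rank} of an $\ell$-assignment, which is a line number or $\infty$, by induction on $\ell=D,\dots,1$. When the rank is finite we also define a \textbf{request}, which is a false box of level at most $\ell$ whose body is true.

The rank of a $D$-assignment is the number of the first line it falsifies, or $\infty$ if there is none. That line is not a propositional axiom, a truth axiom or a conclusion of \textit{modus ponens}. So it has a head, which is false, and we take this head as the request. Its body is true in each of the three cases. For deduction, the two premises have true bodies. For symmetry, $\varphi$ is true, so $K\neg\varphi$ is false. For necessitation, the body is an earlier line.

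Let $\sigma$ be an $\ell$-assignment with $\ell<D$. Extend it to $\sigma_0$ by making all boxes of level $\ell+1$ false. As long as $\sigma_i$ requests a box of level $\ell+1$, make that box true to obtain $\sigma_{i+1}$. No body of a box of level at most $\ell+1$ changes its value, so each $\sigma_i$ is an $(\ell+1)$-assignment. This \textbf{correction sequence} has at most $m$ members. The rank of $\sigma$ is the \emph{largest} rank in the sequence. If it is finite, the request of $\sigma$ is that of the last member.

By induction, an assignment of rank $\infty$ extends to one that satisfies every line.

\subsection{Following the corrections}
Let $X$ be the set of transversals and $Y$ the set of colorings. We call these the two \textbf{sides}, and their elements \textbf{points}. Subsets of $X$ and $Y$ are \textbf{separated} by a monotone circuit if some node of the circuit is $1$ on the graphs of the first and $0$ on the graphs of the second. We use this word symmetrically.

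Separation passes to subsets, and the empty set is separated from every set by a constant. If two sets on one side are each separated from a set $A'$, then one more gate separates their union from $A'$. This gate is $\vee$ for subsets of $X$, and $\wedge$ for subsets of $Y$.

An \textbf{$\ell$-configuration} consists of a subset of each side and an $\ell$-assignment for each of their points. A circuit \textbf{certifies} it if, for each side and each box $K\psi$ of level at most $\ell$, the points on that side where $K\psi$ is true are separated from the points on the other side where $\psi$ is false.

A point whose assignment has rank $h$ has \textbf{priority} $2h$ if it lies in $X$, and $2h+1$ if it lies in $Y$. Finite priorities on opposite sides are thus never equal.

\begin{lmm}\label{lmm:follow}
Let $1\le\ell\le D$, and let a circuit certify an $\ell$-configuration on sets $A$ and $A'$ from opposite sides. Suppose that all points of $A$ have the same finite priority $H$ and the same request $K\psi$, and that all points of $A'$ have priority greater than $H$. Then at most $G_\ell=(4m^4)^{D-\ell}$ further gates separate $A$ from the points of $A'$ where $\psi$ is false.
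\end{lmm}
\begin{proof}
We use descending induction on $\ell$. For $\ell=D$, all points of $A$ have the same first false line, and all earlier lines are true throughout $A'$.
\begin{itemize}
\item Let the line be $(K\varphi\wedge K(\varphi\to\psi))\to K\psi$. By certification, $A$ is separated from the points of $A'$ that falsify $\varphi$, and from those that falsify $\varphi\to\psi$. Their union contains every point of $A'$ that falsifies $\psi$, so one gate suffices.
\item Let the line be $\varphi\to K\neg K\neg\varphi$. The points of $A'$ that falsify $\psi$ make $K\neg\varphi$ true. By certification they are separated from the points of $A$ where $\neg\varphi$ is false, and these are all of $A$.
\item Let the line be a necessitation. Then $\psi$ is an earlier line, so no point of $A'$ falsifies it.
\end{itemize}

Now let $\ell<D$. Place each point at the start of its correction sequence. The new boxes are false everywhere, so the resulting $(\ell+1)$-configuration is certified. We move the points along their sequences in phases $j=2,\dots,H$, with the following invariant.
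\begin{quote}
Before phase $j$, the configuration is certified, and each point stands at the first member of its sequence that has priority at least $j$.
\end{quote}
Such a member exists, because the largest priority in each sequence is at least $H$.

In phase $j$, call a side \emph{active} if its finite priorities have the parity of $j$, and \emph{passive} otherwise. All passive points currently have priority greater than $j$, and they do not move.

The phase has $m$ rounds. In each round, take the active points whose current priority is at most $j$, and group them by current priority and request. There are at most $m^2$ groups. Apply the induction hypothesis to each group against the whole passive side. With $G_{\ell+1}$ gates, this separates the group from the passive points that falsify the body of its request. There are two cases.
\begin{itemize}
\item If the request has level $\ell+1$, move each point of the group one step along its sequence. The set of active points where this box is true grows by the group, and one union gate restores its certification. Nothing else needs repair, since the bodies of all boxes of level at most $\ell+1$ keep their values.
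\item If the request has level at most $\ell$, each point of the group is at the end of its sequence, and every priority in that sequence is at most $j$. Hence $j=H$, the group lies in $A$, and the request is $K\psi$. We have just separated the group from the points of $A'$ that falsify $\psi$, and we remove it from the configuration.
\end{itemize}
After $m$ rounds, each active point has either been removed or reached the first member of its sequence with priority greater than $j$. For $j<H$ this restores the invariant. In phase $H$ every point of $A$ is removed, and one union gate per removed group gives the required separation.

There are at most $2m$ phases. The number of added gates is thus at most $2m\cdot m\cdot m^2\,(G_{\ell+1}+1)\le G_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Define a $1$-configuration on all of $X$ and $Y$. At a transversal, every $p_e$ is true, $r$ names the transversal, and $Kp_e$ is true for the edges $e$ of its graph. At a coloring, $p$ describes its graph and $s$ its colors. All other atoms and boxes of level one are false. The inputs $p_e$ and the constants certify this configuration.

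From each of these assignments, form a sequence by repeatedly making the requested box true. Every request has level one, so the sequence has at most $m$ members and ends at rank $\infty$. Move the points along these sequences in phases $j=2,\dots,2m+1$ exactly as above, applying Lemma~\ref{lmm:follow} with $\ell=1$ to each group. No point is removed, because there are no boxes of level zero. This uses at most $2m^4(G_1+1)\le(4m^4)^D$ gates, and ends with a certified configuration in which every rank is $\infty$.

In particular, $\CC_k$ is now true at every point. At each transversal $\Clique(Kp,r)$ is true, so $K\neg\Col(p,s)$ is true. At each coloring the body $\neg\Col(p,s)$ is false. Certification of this box therefore separates $X$ from $Y$.
\end{proof}

\section{Complexity of proofs}\label{sec:main}
We can now prove the two main results. In both, $k$ is sufficiently large and the implied constants do not depend on $k$ or $D$.

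\begin{thm}[Trade-off]\label{thm:trade}
In each of $\KB$, $\KTB$, $\KB_2$, $\lK^u$, $\lT^u$ and $\lS^u$, and for every $D\ge1$, the least size of a proof of $\CC_k$ of depth at most $D$ is $k^{\Theta(1+k/D)}$.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Conversely, a proof of size $m$ and depth at most $D$ yields a separator with $m^{O(D)}$ gates. For $\KB$ and $\KTB$, this is Theorem~\ref{thm:sym}. For $\lS^u$ and its subsystems $\lK^u$ and $\lT^u$, it follows from Theorem~\ref{thm:elim}(i) and Lemma~\ref{lmm:hrubes}. For $\KB_2$, first apply Proposition~\ref{prop:uni}.

Proposition~\ref{prop:mono} now gives $m\ge k^{\Omega(k/D)}$. Also $m\ge k$, since $\CC_k$ has more than $k$ atoms.
\end{proof}

\begin{thm}[Separation]\label{thm:sep}
In each of $\lK^u$, $\lT^u$, $\lS^u$ and $\KB_2$, the formula $\CC_k$ has an extended Frege proof of length $k^{O(1)}$, and its shortest Frege proof has length $k^{\Theta(k)}$. In terms of the length $n$ of $\CC_k$, the first is polynomial and the second is at least $2^{\Omega(n^{1/9})}$.
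\end{thm}
\begin{proof}
Theorem~\ref{thm:upper} with $D=k$ gives a proof of polynomial size, and so an extended Frege proof of polynomial length. The same theorem gives a Frege proof of length $k^{O(k)}$.

By Theorem~\ref{thm:elim}(ii), an $\lS^u$-proof of length $m$ yields an $\lS$-proof of size $O(m^3)$. By Lemma~\ref{lmm:hrubes}, it then yields a separator with $O(m^6)$ gates. Proposition~\ref{prop:mono} gives $m\ge k^{\Omega(k)}$. This covers the subsystems $\lK^u$ and $\lT^u$, and Proposition~\ref{prop:uni} transfers the bound to $\KB_2$. Finally, $k\le n=O(k^9)$.
\end{proof}

\paragraph{Discussion}
Theorem~\ref{thm:sep} does not depend on our choice of axioms. If another finite set of schematic rules in the same language generates the same consequence relation, each rule of either system has a fixed derivation in the other, and lengths change only polynomially.

All the lower bounds also hold when every propositional tautology is an axiom, as in~\cite{AR}. Our translations send tautologies to tautologies, and our assignments satisfy them. The cost we measure therefore comes from reasoning about knowledge, and remains when propositional reasoning is free.

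\paragraph{Conclusion}
In the six logics of Theorem~\ref{thm:trade}, a bound on modal depth restricts an agent even on theorems of depth one. For $D\le k$, the logarithm of the size needed to derive $\CC_k$ is inversely proportional to $D$, up to constant factors. In the four logics of Theorem~\ref{thm:sep}, these savings also require abbreviations, which separates Frege from extended Frege. We leave open whether that separation holds in $\KB$ and $\KTB$. Our lower bounds do not apply to $\mathbf{S5}$: Lemma~\ref{lmm:hrubes} handles positive introspection and Theorem~\ref{thm:sym} handles symmetry, but neither handles both.

\appendix
\section{The monotone circuit bound}\label{app:mono}
We use the approximation method with robust sunflowers, as in~\cite{CKR,CGRSS}. It rests on the following published result.

\begin{lmm}[Robust sunflowers~\cite{ALWZ,Rao,BCW}]\label{lmm:sun}
There is a constant $\beta$ with the following property. Let $0<\rho,\varepsilon\le1/2$, and let $\mathcal F$ be a family of more than $(\beta\log(j/\varepsilon)/\rho)^j$ sets of size $j\ge1$. Let $W$ contain each element independently with probability $\rho$. Then there is a proper subset $Z$ of a member of $\mathcal F$ such that, with probability at least $1-\varepsilon$, some $S\in\mathcal F$ satisfies $Z\subseteq S\subseteq Z\cup W$.
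\end{lmm}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Put $\ell=\lfloor(k-1)/2\rfloor$, $\rho=1/(k-1)$, $\varepsilon=(q+1)^{-2k}$ and $R=\beta k\log(k/\varepsilon)$. Then $R/q=O(\log k/k)$.

A \emph{term} is a set of vertices with at most one vertex in each part. A family of terms accepts a transversal if the transversal contains one of the terms. It accepts a coloring if the coloring is injective on one of the terms.

We give each node of a separator a family of terms of size at most $\ell$. The input $p_e$ and the constants $0$ and $1$ get $\{e\}$, $\emptyset$ and $\{\emptyset\}$, which are exact. At an $\vee$ gate, start with the union of the two incoming families. At an $\wedge$ gate, start with all terms that are the union of one term from each. Compared with applying the gate to the outputs of the two families, this loses no transversal and accepts no new coloring. All terms now have size at most $2\ell\le k-1$. We shrink the family in two steps.

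First, suppose that for some set $J$ of $j\ge1$ parts, more than $R^j$ terms meet exactly the parts in $J$. Apply Lemma~\ref{lmm:sun} to these terms, and replace all terms containing $Z$ by $Z$. No transversal is lost. A newly accepted coloring must be injective on $Z$, so condition a uniformly random coloring on any such choice of colors for $Z$. Assign to each part of $J$ that $Z$ misses its own color, unused on $Z$. This is possible because $j\le k-1$. Each vertex of these parts receives the color assigned to its part independently with probability $\rho$. By the lemma, with probability at least $1-\varepsilon$ the coloring is injective on one of the old terms. So the replacement newly accepts at most a fraction $\varepsilon$ of the colorings.

Repeat this as long as possible. The sum of the sizes of the terms decreases each time, so there are at most $k(q+1)^k$ replacements. Together they newly accept at most a fraction $k(q+1)^{-k}$ of the colorings.

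Second, delete all terms of size greater than $\ell$. For large $k$, the fraction of transversals lost is at most
\[
\sum_{j>\ell}\binom kj(R/q)^j\le2^k(R/q)^{\ell+1}=k^{-\Omega(k)} .
\]

If the family at the output is empty, then every transversal was lost at some gate, so there are $k^{\Omega(k)}$ gates. Otherwise it has a term of size at most $\ell$. As there are at least $2\ell$ colors, it then accepts at least a fraction $2^{-\ell}$ of the colorings. The separator rejects all of these, so each was newly accepted at some gate. The number of gates is then at least $2^{-\ell}(q+1)^k/k=k^{\Omega(k)}$.
\end{proof}

\end{document}
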